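# How many samples remove the spurious local optima of clustering with unknown covariance?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization landscape of clustering two Gaussians in $\mathbb R^d$ whose common covariance matrix is unknown. With infinitely many samples, the likelihood has no spurious local maximum. When the covariance is known, about $d\log d$ samples preserve this property. We show that an unknown covariance makes the requirement exponential, with a sharp threshold at $n=(3/e)^{2d}\approx1.218^d$. Between a fixed power of $d$ and this threshold, the likelihood has $(3/e)^{d/2+o(d)}n^{-1/4}$ separated local maxima that attract the EM algorithm and classify at chance level. Above the threshold, its only local maxima are the two global ones. For the Max-Cut program of Davis, Díaz and Wang, we prove that no threshold exists. However large $n$ is, the program has at least $(n/d)^{(1/2-o(1))d}$ uninformative local optima.

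## 1 Introduction

Most clustering methods in everyday use improve an objective by small steps until no step helps. Whether they can be trusted from an arbitrary start depends on the local optima of that objective. This paper counts the local optima for a mixture of two Gaussians with *unknown* covariance.

Consider i.i.d. pairs $(x_i,y_i^\star)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, with

$$
y_i^\star\sim\mathrm{Unif}\{\pm1\},\qquad x_i\mid y_i^\star\sim N(y_i^\star\mu^\star,\Sigma^\star).\tag{1.1}
$$

We observe $X=(x_1,\dots,x_n)^\top$ and wish to recover the labels. The separation is $\mathrm{SNR}=\mu^{\star\top}\Sigma^{\star-1}\mu^\star$.

Davis, Díaz and Wang [DDW21] approached this problem through the Max-Cut program

$$
\max_{y\in\{\pm1\}^n}y^\top Hy,\qquad H=X(X^\top X)^{-1}X^\top.\tag{1.2}
$$

They proved that its global solution has the optimal error exponent when $\mathrm{SNR}\to\infty$ and $n\gg d\log n$. The projected power iteration $y\mapsto\operatorname{sgn}(Hy)$ does equally well from a warm start. Its soft version is the EM algorithm, which ascends the log-likelihood

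$$
\ell(\mu,\Sigma)=\frac1n\sum_{i=1}^n\log\Big(\tfrac12\phi(x_i;\mu,\Sigma)+\tfrac12\phi(x_i;-\mu,\Sigma)\Big).\tag{1.3}
$$

They also examined projection pursuit losses $n^{-1}\sum_if(\beta^\top x_i)$. Their examples are $f(x)=(|x|-1)^2$, which is equivalent to (1.2), and the quartic $f(x)=(x^2-1)^2$. At $n=\infty$ they found a manifold of uninformative critical points with positive semi-definite Hessians [DDW21, Section 4.3].

Those points can be escaped at fourth order. In fact, none of these objectives has a spurious local optimum at $n=\infty$. This suggests the following question.

> *When the covariance is unknown, how many samples does it take for the spurious local optima to disappear?*

Natural guesses are $d$, where clustering becomes possible, $d^2$, where the spectral method of [DDW21] starts to work, and $d^4$, the number of fourth moments. We show that no polynomial is enough. Earlier results divide according to whether the covariance is known.

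When it is known, the two-component landscape is benign. Population EM converges from almost every start [XHM16, DTZ17], and randomly initialized EM works with nearly linear sample size [WZ19]. Mei, Bai and Montanari [MBM18] show, for fixed separation and on a bounded parameter set, that $n\gtrsim d\log d$ samples leave only two local maxima. Spurious optima are known for three or more components, where they already occur in the population [JZB+16, QZC20], and for specially constructed data sets [ADS16].

When it is unknown, the likelihood equations go back to Day [Day69]. Wang, Yan and Díaz [WYD20] prove that a truncated quartic loss has a benign landscape with nearly linear sample size. Their argument needs noise with positive excess kurtosis, which excludes Gaussians. For Model (1.1) we know of no earlier count of the finite-sample local optima.

Our results hold for all $n$ above a fixed power of $d$, and are summarized in Table 1.

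- (**An exponential threshold for the likelihood**) Below $n=(3/e)^{2d}$, the likelihood has $(3/e)^{d/2+o(d)}n^{-1/4}$ separated spurious local maxima. Above that value it has none. The same holds for the quartic loss.
- (**No threshold for Max-Cut**) For every fixed $k$, at least $(n/d)^{(1/2-o(1))d}$ uninformative label vectors cannot be improved by changing $k$ or fewer labels. All of them are fixed points of the projected power iteration.

| Objective | Covariance | Samples that remove spurious local optima |
|---|---|---|
| Likelihood [MBM18] | known | $O(d\log d)$ |
| Likelihood or quartic loss (Theorem 2.4) | unknown | $(3/e)^{2d+o(d)}$ |
| Max-Cut (Theorem 3.1) | unknown | no finite number |

*Table 1: Sample size needed for a benign landscape.*

### Additional related work

The constant $3/e$ comes from the spherical pure 4-spin model. We use the first moment computation of Auffinger, Ben Arous and Černý [ABC13] and the second moment theorem of Subag [Sub17].

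The closest landscape results concern the spiked tensor model [BMMN19, RBBC19]. There, exponentially many uninformative local maxima persist at every fixed signal strength; [BMMN19] proves this in expectation. Our effective signal strength is $\sqrt{n/d}$, which may be exponentially large. The factor $n^{-1/4}$ that creates the threshold is invisible at fixed strength.

Kac–Rice formulas for empirical risks appear in [MBB20]. Physicists have computed expected numbers of single-flip stable states for spin glasses [TE80] and for networks whose couplings form a projection matrix [KA94]. Our spurious maxima have means of order $n^{-1/8}$, a scale familiar from over-fitted mixtures with unknown variance [DHK+20, Bui26]. For the computational side of Model (1.1), see [MW21, ZSWB22].

### Outline

Section 2 treats the likelihood and the quartic loss. Section 3 treats the Max-Cut program. Section 4 discusses limitations. Complete proofs are in the appendices.

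### Notation

We write $\widehat{\mathbb E}$ for the sample average, $Z$ for a standard normal variable, and $\phi(\cdot;\mu,\Sigma)$ for the Gaussian density. The norm $\|\cdot\|$ is Euclidean or spectral, and $|\mathbb S^{p-1}|$ is the area of the unit sphere in $\mathbb R^p$. The misclassification rate is $\mathcal R(y,y^\star)=\frac12-\frac1{2n}|\langle y,y^\star\rangle|$. Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants $c,C>0$ may change from line to line.

## 2 The likelihood: an exponential threshold

We first reduce the likelihood to a function of one radius and one direction. We then describe the population landscape and state the threshold.

### 2.1 Canonical form and the population landscape

All our objectives are equivariant under invertible linear maps of the data. As in [DDW21], we may therefore assume that

$$
X=(\xi,G),\qquad\xi=\rho y^\star+\sigma z,\qquad\sigma^2=1-\rho^2=\frac1{1+\mathrm{SNR}}.\tag{2.1}
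$$

Here $p=d-1$, and $z\in\mathbb R^n$ and $G=(g_1,\dots,g_n)^\top\in\mathbb R^{n\times p}$ have i.i.d. standard normal entries, independent of $y^\star$.

**Assumption 2.1.** For a constant $B$, we have $1\le\mathrm{SNR}\le d^B$ and $n\ge d^{C_0}$, where $C_0=C_0(B)$ is a sufficiently large constant.

Let $\widehat S=X^\top X/n$. For $r\ge0$, let $a(r)\in[0,1)$ solve $a=r(1-a^2)$, and put $\psi(r)=\int_0^ra$. A local maximum is *non-degenerate* if its Hessian is negative definite.

**Lemma 2.2 (Profile likelihood).** The map $(\mu,\Sigma)\mapsto\beta=\Sigma^{-1}\mu$ is a bijection from the local maxima of $\ell$ to those of

$$
L(\beta)=\widehat{\mathbb E}\log\cosh(\beta^\top x)-\psi\big((\beta^\top\widehat S\beta)^{1/2}\big).
$$

It preserves global optimality and non-degeneracy. Every non-degenerate local maximum is an attracting fixed point of EM.

For $\beta\ne0$ we use the coordinates

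$$
\tau=r^2=\beta^\top\widehat S\beta,\qquad b=\beta/\|\beta\|=(m,\sqrt{1-m^2}\,v),\qquad v\in\mathbb S^{p-1}.
$$

The optimal directions have $m=\pm1$. The uninformative directions form the *equator* $m=0$. Put $t_b=b^\top x/(b^\top\widehat Sb)^{1/2}$ and

$$
\varphi(\tau,t)=\tau^{-2}\big[\tau t^2/2-\log\cosh(\sqrt\tau\,t)\big],\qquad\varphi(0,t)=t^4/12.
$$

Since $\widehat{\mathbb E}t_b^2=1$,

$$
L=L_0(\tau)+\tau^2K(\tau,b),\qquad K(\tau,b)=\mathbb E\varphi(\tau,Z)-\widehat{\mathbb E}\varphi(\tau,t_b),\tag{2.2}
$$

where $L_0(\tau)=\mathbb E\log\cosh(\sqrt\tau Z)-\psi(\sqrt\tau)$. The population version of $K$ is

$$
\bar K(\tau,m)=\mathbb E\varphi(\tau,Z)-\mathbb E\varphi(\tau,b^\top x).
$$

**Lemma 2.3 (Population landscape).** If $\mathrm{SNR}\ge1$, the following hold with absolute constants.

1. We have $\bar K(\tau,0)=0$ and $\partial_m\bar K=m^3w(\tau,m)$, where $w\ge c(1+\tau)^{-2}$. The function $w$ and its derivatives of order at most two are $O((1+\tau)^4)$.
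2. The function $L_0$ is smooth on $[0,\infty)$. It satisfies $L_0(\tau)=-\tau^4/12+O(\tau^5)$ near zero, and $L_0'(\tau)\le-c\tau^3(1+\tau)^{-4}$.
3. Let $L_1(\tau)=L_0(\tau)+\tau^2\bar K(\tau,1)$ and $\tau^\star=\rho^2/\sigma^4$. Then $L_1'(\tau)=\tau(\tau^\star-\tau)J(\tau)$ with $J(\tau)\ge c\sigma^4(1+\tau)^{-3}$.

In particular, the only local maxima of the population likelihood are $(\pm\mu^\star,\Sigma^\star)$.

Both lemmas are proved in Appendix B.

### 2.2 The threshold

A local maximum is *spurious* if it is not global. Let $\mathcal N$ be the largest number of spurious local maxima whose directions $b$ are pairwise at least $1/d$ apart.

**Theorem 2.4 (Spurious maxima of the likelihood).** Let Assumption 2.1 hold and fix $\varepsilon\in(0,0.2)$. The following hold with high probability.

1. Every spurious local maximum satisfies $\mathcal R(\operatorname{sgn}(X\Sigma^{-1}\mu),y^\star)=\frac12-o(1)$, uniformly.
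2. If $n\le(9/e^2-\varepsilon)^d$, then
$$
\mathcal N=(3/e)^{d/2}\,n^{-1/4}\,e^{o(d)}.
$$
The lower bound is attained by non-degenerate local maxima, each of which attracts EM.
3. If $n\ge(9/e^2+\varepsilon)^d$, then $\ell$ has exactly two local maxima, the global maximizers $(\pm\widehat\mu,\widehat\Sigma)$.

The same error, count and threshold hold for the local minima of the quartic loss $\widehat{\mathbb E}[((\beta^\top x)^2-1)^2]$.

We sketch the argument here and give the proof in Appendix C. Spurious maxima can only occur at small $\tau$ and small $m$. In that region $K$ is essentially a negative multiple of the sample excess kurtosis, and

$$
\sqrt{6n}\,K\approx F_4(v)+2mF_3(v)-2m^2F_4(v)+\rho^4\sqrt{n/6}\;m^4.
$$

Here $F_4$ and $F_3$ are independent Gaussian polynomials of degrees four and three. The field $F_4$ has $(3/e)^{d/2+o(d)}$ local maxima on the equator, regardless of $n$.

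The signal enters through the last term. It has no curvature at $m=0$, so it leaves a concave window $|m|\lesssim n^{-1/4}$, up to powers of $d$. An equatorial maximum survives when the slope $F_3(v)$ is too small to push it out of this window. That happens with probability about $n^{-1/4}$. The spurious maxima therefore disappear when $n^{1/4}$ exceeds $(3/e)^{d/2}$.

The error in this approximation is as large as the window. The proof of the lower bound handles this by using the exact slope, which is a linear function of $\xi$.

## 3 The Max-Cut program: no threshold

The population version of (1.2) maximizes $\mathbb E|b^\top x|$ over the sphere. Put $s=\rho m/\sqrt{1-\rho^2m^2}$. For $m>0$, the derivative in $m$ is

$$
\rho\big[\mathbb P(|Z|\le s)-2s\,\phi(s;0,1)\big]>0.
$$

So this population landscape has no spurious local maximum either.

Call $y\in\{\pm1\}^n$ *$k$-stable* if $y'^\top Hy'<y^\top Hy$ whenever $y'$ differs from $y$ in at least one and at most $k$ coordinates.

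**Theorem 3.1 (Spurious optima of Max-Cut).** Let Assumption 2.1 hold and fix $k\ge1$. With high probability, there are at least

$$
(n/d)^{(1/2-o(1))d}
$$

vectors $y$ that are $k$-stable, satisfy $y=\operatorname{sgn}(Hy)$, and have $\mathcal R(y,y^\star)=\frac12-o(1)$.

The theorem places no upper bound on $n$. We first count stable vectors for the noise alone. Let $P$ be the projection onto $\operatorname{Range}(G)$. Fix a constant $C_1>0$ and set

$$
\delta=C_1\frac{d+\log n}n,\qquad\alpha=\sqrt{2/\pi},\qquad\omega=n^{-2/5}.
$$

Call $y$ a *candidate* if

$$
\min_iy_i(Py)_i>\delta\qquad\text{and}\qquad\big|\,\|Py\|/\sqrt n-\alpha\,\big|<\omega.
$$

Let $\Gamma(y,y')$ be the cosine of the angle between $(I-P)y$ and $(I-P)y'$.

**Proposition 3.2 (Stable vectors of a random subspace).** With high probability, the number of candidates is $(1+o(1))\mathcal Z$, where

$$
\mathcal Z=e^{-n\delta}\,|\mathbb S^{p-1}|\Big(\frac n{\pi(\pi-2)}\Big)^{(p-1)/2}.
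$$

Moreover, the sum of $(1-\Gamma^2)^{-1/2}$ over pairs of candidates with $y'\ne\pm y$ and $|\Gamma|>2/p$ is at most $e^{-p^{1/4}}\mathcal Z^2$.

A candidate remains stable after the column $\xi$ is added, provided that $\langle\xi,(I-P)y\rangle$ is tiny. As in Section 2, this costs a fixed power of $n$. The number of candidates, however, grows like $n^{d/2}$, so the cost never exhausts them. Both results are proved in Appendix D.

## 4 Discussions

With an unknown covariance, the population landscape of a two-component mixture does not predict its finite-sample local optima. The likelihood becomes benign only at $n=(3/e)^{2d}$, and the Max-Cut program never does. In particular, no large polynomial sample size makes EM or the projected power iteration succeed from every start.

Our results have two main limitations. We have not optimized $C_0$, and the proofs do not reach $n\asymp d^2$. We also count traps without measuring their basins of attraction, so we do not show that a random start fails. It would be interesting to address both points, and to allow unknown mixing weights, where third cumulants enter.

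## Appendix A: Conventions and two tools

The symbol $\mathrm{poly}$ denotes a deterministic power of $d$ whose exponent depends only on $B$. It may change from line to line. The constant $C_0$ is chosen last, so that $\mathrm{poly}\cdot(\log n)^Cn^{-c}\to0$ in each of the finitely many places where this is needed.

We use the following elementary fact several times. Suppose a function has Hessian $\preceq-\lambda I$ on a small geodesic ball of radius $R$, and gradient of norm $g<\lambda R/2$ at the center. Then it has exactly one critical point in the ball. That point is a non-degenerate maximum within distance $2g/\lambda$ of the center.

The second tool finds the optima of the noise that survive the addition of $\xi$.

**Lemma A.1 (Selection).** Let $e_1,\dots,e_M\in\mathbb R^n$ be deterministic, pairwise non-parallel unit vectors with $\|e_a\|_3^3\le n^{-1/3}$. Put $\Gamma_{ab}=\langle e_a,e_b\rangle$. Suppose that for some $\epsilon_d\to0$,

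$$
\sum_{a\ne b:\ |\Gamma_{ab}|>\epsilon_d}(1-\Gamma_{ab}^2)^{-1/2}=o(\sigma^2M^2).
$$

If $\varrho\to0$ and $\varrho M\to\infty$, then with high probability at least $\varrho M/2$ indices satisfy $|\langle\xi,e_a\rangle|\le\varrho$.

*Proof.* Given $y^\star$, the pair $(\langle\xi,e_a\rangle,\langle\xi,e_b\rangle)$ is Gaussian, with density at most $\sigma^{-2}(1-\Gamma_{ab}^2)^{-1/2}$.

If $|\Gamma_{ab}|\le\epsilon_d$, this conditional density has third derivatives $O(\sigma^{-5})$. Replace the $y_i^\star$ by standard normals one at a time. By Taylor's theorem, the unconditional density changes by $O(\sigma^{-5}n^{-1/3})=o(1)$, uniformly. It is therefore $(1+o(1))/(2\pi)$ on $[-\varrho,\varrho]^2$. Likewise, each marginal density is $(1+o(1))/\sqrt{2\pi}$ on $[-\varrho,\varrho]$.

The count thus has mean $(1+o(1))\sqrt{2/\pi}\,\varrho M$ and variance $o(\varrho^2M^2)$. Chebyshev's inequality finishes the proof. ∎

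## Appendix B: Proofs of Section 2.1

### B.1 Proof of Lemma 2.2

With $\Omega=\Sigma^{-1}$, up to a constant,

$$
\ell=\tfrac12\log\det\Omega-\tfrac12\langle\Omega,\widehat S\rangle-\tfrac12\beta^\top\Omega^{-1}\beta+\widehat{\mathbb E}\log\cosh(\beta^\top x).
$$

For fixed $\beta$, the Hessian in $\Omega$ is negative definite. The stationarity equation is $\Sigma+\Sigma\beta\beta^\top\Sigma=\widehat S$. Its solution is

$$
\Sigma=\widehat S-\mu\mu^\top,\qquad\mu=\Sigma\beta=\frac{a(r)}r\,\widehat S\beta,
$$

which is smooth in $\beta$.

Write $L=U-V$, where $U(\beta)=\widehat{\mathbb E}\log\cosh(\beta^\top x)$ and $V(\beta)=\psi(r)$. Then $\mu=\nabla V(\beta)$. By the envelope theorem, $\max_\Omega\ell=L+\mathrm{const}$. This gives the bijection, and a Schur complement gives the claim on non-degeneracy.

An EM step sets $\mu^+=\nabla U(\beta)$ and $\Sigma^+=\widehat S-\mu^+\mu^{+\top}$. Equivalently, $\nabla V(\beta^+)=\nabla U(\beta)$. At a non-degenerate maximum, $0\preceq\nabla^2U\prec\nabla^2V$. The Jacobian $(\nabla^2V)^{-1}\nabla^2U$ then has its eigenvalues in $[0,1)$. ∎

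### B.2 Proof of Lemma 2.3

Let $a_j=(j-\frac12)\pi$. The product formula $\cosh\sqrt s=\prod_{j\ge1}(1+s/a_j^2)$ gives the classical representation

$$
\log\cosh\sqrt s=\int_0^\infty(1-e^{-\lambda s/2})\,\Pi(d\lambda),\qquad\Pi(d\lambda)=\sum_je^{-\lambda a_j^2/2}\,\frac{d\lambda}\lambda.
$$

All moments of $\Pi$ of order at least one are finite. Hence $\varphi(\tau,t)=t^4\chi(\tau t^2)$, where $\chi$ and all its derivatives are bounded on $[0,\infty)$. In particular, $L_0$ is smooth.

*Part 1.* Put $q=\rho^2m^2$ and $D=1+\lambda\tau(1-q)$. Then

$$
\mathbb Ee^{-\lambda\tau(b^\top x)^2/2}=D^{-1/2}e^{-\lambda\tau q/(2D)}.
$$

The logarithmic derivative of this expression in $q$ is $-\lambda^2\tau^2q/(2D^2)$. Thus $\partial_m\bar K=m^3w$, with

$$
w(\tau,m)=\rho^4\int\lambda^2D^{-5/2}e^{-\lambda\tau q/(2D)}\,\Pi(d\lambda).
$$

Restricting to $\lambda\le1/(1+\tau)$ gives the lower bound. Differentiating under the integral gives the upper bounds.

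*Part 2.* Let $T=\tanh(rZ)$ and $A=\mathbb E[ZT]$, so that $\partial_rL_0=A-a(r)$. Stein's identity and the Cauchy–Schwarz inequality give

$$
A=r(1-\mathbb ET^2)<r(1-A^2).
$$

Hence $A<a(r)$ for every $r>0$. Near zero,

$$
A=r-r^3+2r^5-\tfrac{17}3r^7+O(r^9),\qquad a=r-r^3+2r^5-5r^7+O(r^9).
$$

At infinity, $A-a\to\sqrt{2/\pi}-1$. The expansion of $L_0$ follows, and so does $A-a\le-c\min(r^7,1)$.

*Part 3.* Now let $t=\xi_1$, $T=\tanh(rt)$ and $A=\mathbb E[tT]$, so that $\partial_rL_1=A-a$. With $r^\star=\rho/\sigma^2$, we have $\mathbb E[y_1^\star\mid t]=T^\star:=\tanh(r^\star t)$ and $\mathbb E[tT^\star]=\rho$. Stein's identity gives

$$
A=\rho\,\mathbb E[TT^\star]+\sigma^2r(1-\mathbb ET^2).
$$

Let $\widetilde{\operatorname{Cov}}$ denote covariance under the probability measure $t^2\,d\mathbb P$. Then

$$
\mathbb E[TT^\star]=\rho A+\widetilde{\operatorname{Cov}}(T/t,T^\star/t),\qquad\mathbb ET^2=A^2+\widetilde{\operatorname{Cov}}(T/t,T/t).
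$$

Substituting and dividing by $\sigma^2$ yields

$$
(A-a)\big(1+r(A+a)\big)=A-r(1-A^2)=\int_r^{r^\star}\widetilde{\operatorname{Cov}}\Big(\frac{\tanh rt}t,\ \frac{\tanh st}t+s\operatorname{sech}^2(st)\Big)ds.
$$

Both arguments of the covariance decrease in $|t|$. In its representation by two independent copies, the integrand is therefore non-negative.

Keep only the contribution in which both copies lie in $[\rho,\rho+\sigma]\subset[\frac12,2]$. There the density is at least $c/\sigma$, and the two slopes have magnitudes at least $c\min(r^3,1)$ and $c\min(s^3,1)$. So the covariance is at least $c\sigma^2\min(r^3,1)\min(s^3,1)$.

Since $r^\star\ge\sqrt2$, the integral divided by $r^\star-r$ is at least $c\sigma^2\min(r^3,1)$. Changing variables to $\tau$, and using $r+r^\star\le\sigma^{-2}(1+r)$, proves Part 3.

Finally, Part 1 forces $m\in\{0,\pm1\}$ at any non-zero critical point. Parts 2 and 3 leave only $m=\pm1$ and $\tau=\tau^\star$. Part 3 also shows that the origin is not a local maximum. ∎

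## Appendix C: Proof of Theorem 2.4

### C.1 Gaussian approximation

Define

$$
\Delta(\tau,b)=\sqrt{6n}\,\big[K(\tau,b)-\bar K(\tau,m)\big].
$$

Let $F_2,F_3,F_4$ be independent centered Gaussian fields on $\mathbb S^{p-1}$ with $\mathbb EF_j(v)F_j(v')=\langle v,v'\rangle^j$. Gradients and Hessians on spheres are Riemannian. Put

$$
\mathbf A(v)=\begin{pmatrix}-4F_4+\sqrt{24(1-\rho^4)}\,F_2&2\nabla F_3^\top\\2\nabla F_3&\nabla^2F_4\end{pmatrix}.
$$

By the usual net bound for Gaussian tensors, the $F_j$ and their derivatives of order at most three are uniformly $O(\sqrt d)$ with high probability. We work on this event.

**Lemma C.1.** There exist $\bar\tau\in[2\tau^\star,\mathrm{poly}]$ and a coupling of the data with $(F_2,F_3,F_4)$ such that, with high probability:

1. $\partial_rL\le-c\sigma^2$ whenever $\tau\ge\bar\tau$;
2. $\Delta$ and its derivatives of order at most four are bounded by $\mathrm{poly}$ on $[0,\bar\tau]\times\mathbb S^{d-1}$;
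3. at every $b=(0,v)$, the value, gradient and Hessian of $\Delta(0,\cdot)$ are within $n^{-1/3}$ of $F_4(v)$, $(2F_3(v),\nabla F_4(v))$ and $\mathbf A(v)$.

*Proof.* Consider functions $f_\theta$ indexed by a set of diameter $\mathrm{poly}$ in $\mathbb R^{O(d)}$. Suppose their values and their Lipschitz constants in $\theta$ are at most $\mathrm{poly}\cdot(1+\|x\|)^C$. The bracketing inequality [vdV98, Example 19.7 and Corollary 19.35] gives

$$
\mathbb E\sup_\theta|(\widehat{\mathbb E}-\mathbb E)f_\theta|\le\mathrm{poly}/\sqrt n.\tag{C.1}
$$

We combine this with Markov's inequality for polynomially many classes.

*Part 1.* The density of $|b^\top x|$ is at most $1/\sigma$, so its variance is at least $c\sigma^2$. Thus $\mathbb E|b^\top x|\le1-c\sigma^2$. By (C.1) and $a(r)\ge1-1/r$,

$$
\partial_rL\le\widehat{\mathbb E}|t_b|-a(r)\le-c\sigma^2+1/r.
$$

Take $\bar\tau=C/\sigma^4$.

*Part 2.* Apply (C.1) to the partial derivatives of $\varphi(\tau,\beta^\top x)$ on $\|\beta\|\le2$, and to the entries of $xx^\top$. Let $s_2=b^\top\widehat Sb$. Then $\sqrt n(s_2^{-1/2}-1)$ and its derivatives are bounded by $\mathrm{poly}$. So are the derivatives of $\mathbb E\varphi(\tau,\beta^\top x)$ up to order five. The claim follows from the chain rule at $\beta=s_2^{-1/2}b$.

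*Part 3.* In terms of the Hermite polynomials $\mathrm{He}_j$,

$$
12K(0,b)=-s_2^{-2}\big[\widehat{\mathbb E}\mathrm{He}_4(b^\top x)-3(s_2-1)^2\big],\qquad\mathbb E\mathrm{He}_4(b^\top x)=-2\rho^4m^4.
$$

Multiples of $m^3$ do not affect derivatives of order at most two on the equator. Up to such multiples and a $C^2$ error of $\mathrm{poly}/\sqrt n$, the Hermite addition formula shows that $\Delta(0,b)$ equals

$$
-\sqrt{\frac n{24}}\sum_{j=0}^2\binom4jm^j(1-m^2)^{2-j/2}\,\widehat{\mathbb E}\big[\mathrm{He}_j(\xi)\,\mathrm{He}_{4-j}(v^\top g)\big].\tag{C.2}
$$

Expand the three polynomials in $v$ and standardize their coefficients. This gives a vector $n^{-1/2}\sum_iY_i$ of dimension $\mathrm{poly}$. The $Y_i$ are i.i.d. and centered, with identity covariance and $\mathbb E\|Y_i\|^3\le\mathrm{poly}$.

Test this vector against a 1-Lipschitz function, and replace the summands by Gaussians one at a time. The first replacement costs $\mathrm{poly}/\sqrt n$. When $j\ge1$ Gaussian summands are present, averaging over them bounds the third derivatives of the test function by $Cn/j$. The next replacement then costs $\mathrm{poly}/(j\sqrt n)$. By Kantorovich duality, there is a coupling with a standard Gaussian vector at expected distance $\mathrm{poly}\cdot\log n/\sqrt n$.

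Since $\operatorname{Var}(\xi_1^2)=2(1-\rho^4)$, the Gaussian version of (C.2) is

$$
(1-m^2)^2F_4+2m(1-m^2)^{3/2}F_3+\sqrt{6(1-\rho^4)}\,m^2(1-m^2)F_2.
$$

Differentiate at $m=0$. ∎

### C.2 Localization

**Lemma C.2.** On the event of Lemma C.1, $L$ has exactly two global maximizers, and the origin is not a local maximum. Every spurious local maximum satisfies $\tau+|m|\le\mathrm{poly}\cdot n^{-1/4}$.

*Proof.* At $m=1$ we have $K(0,b)=\rho^4/6+o(1)>0$, so the origin is not a local maximum. At any other critical point, $\tau\le\bar\tau$ and

$$
\nabla_bK=0,\qquad L_0'(\tau)/\tau+2K+\tau\,\partial_\tau K=0.\tag{C.3}
$$

The first equation and Lemma 2.3(1) give $|m|^3\sqrt{1-m^2}\le\mathrm{poly}/\sqrt n$. There are two cases.

*Case 1: $1-m^2\le\mathrm{poly}/n$.* The second equation and Lemma 2.3(3) give $|\tau-\tau^\star|\le\mathrm{poly}/\sqrt n$. At $\tau=\tau^\star$ and $m=\pm1$, the population Hessian is block diagonal, with blocks $-\tau^\star J(\tau^\star)$ and $-\tau^{\star2}w(\tau^\star,1)I$. Hence $L$ is strictly concave on a ball of radius $1/\mathrm{poly}$ around each of these points. There is at most one critical point of each sign.

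*Case 2: $|m|\le\mathrm{poly}\cdot n^{-1/6}$.* Now $|\bar K|+|\partial_\tau\bar K|\le\mathrm{poly}\cdot n^{-2/3}$. The second equation and Lemma 2.3(2) give $\tau\le\mathrm{poly}\cdot n^{-1/4}$.

Along the great circle $\theta\mapsto(\sin\theta,\cos\theta\,v)$, the second derivative of $\bar K$ is

$$
(1-m^2)(3m^2w+m^3\partial_mw)-m^4w\ge cm^2.
$$

At a local maximum this is at most $\mathrm{poly}/\sqrt n$. Hence $|m|\le\mathrm{poly}\cdot n^{-1/4}$.

A global maximum exists by Lemma C.1(1), and its value is at least $1/\mathrm{poly}$ by Lemma 2.3(3). Points in Case 2 have $L\le\mathrm{poly}/n$. So the global maximizers are exactly the two points in Case 1. ∎

When $m=o(1)$, the classifier $\operatorname{sgn}(b^\top x)$ has population error $\frac12+o(1)$. The Vapnik–Chervonenkis inequality for half-spaces now gives Part 1 of the theorem.

### C.3 Critical points of the Gaussian field

Let $\mu_{\mathrm{sc}}$ be the semicircle law on $[-2,2]$, and define

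$$
\Theta(u)=\frac12\log(3e)-\frac{u^2}2+\int\log\Big|\lambda-\frac{2u}{\sqrt3}\Big|\,\mu_{\mathrm{sc}}(d\lambda).
$$

This function is even. It satisfies $\Theta'(u)\le-u/3$ for $u\ge0$, and $\Theta(\sqrt3)=\frac12\log(3/e)$.

**Fact C.3** ([ABC13, Theorem 2.8]; [Sub17, Theorem 1 and Section 3]). Fix $u>\sqrt3$ with $\Theta(u)>0$. Let $\mathcal C_u$ be the set of critical points of $F_4$ with value above $u\sqrt p$. Then

$$
p^{-1}\log\mathbb E|\mathcal C_u|\to\Theta(u),\qquad|\mathcal C_u|/\mathbb E|\mathcal C_u|\to1\quad\text{in probability}.
$$

For each $\epsilon>0$, the expected number of pairs in $\mathcal C_u$ with $\epsilon\le|\langle v,v'\rangle|<1$ is at most $e^{p(2\Theta(u)-c)}$ for large $p$, where $c=c(u,\epsilon)>0$.

We also need bounds for approximate critical points. Let $0<\eta\le d^{-3}$ be deterministic. For a property $\mathcal P$, let $N_\eta(\mathcal P)$ be the largest number of points, pairwise at least $1/(2d)$ apart, at which

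$$
\|\nabla F_4\|\le\eta,\qquad|F_3|\le\eta,\qquad\text{and }\mathcal P\text{ holds}.
$$

**Lemma C.4.** For each fixed $u>\sqrt3$ there is $\gamma>0$ such that, with high probability:

1. $N_\eta(\nabla^2F_4\preceq\eta I)\le\eta\,(3/e)^{d/2}e^{o(d)}$;
2. $N_\eta(F_4\ge u\sqrt p-1,\ \mathbf A\not\preceq-\gamma\sqrt p\,I)\le\eta\,e^{d(\Theta(u)-\gamma)}$;
3. at most $e^{d(\Theta(u)-\gamma)}$ points of $\mathcal C_u$ have $\nabla^2F_4\not\preceq-\gamma\sqrt p\,I$.

*Proof.* Put $D=p-1$. At a fixed point $v$,

$$
\nabla F_4\sim N(0,4I_D),\qquad\nabla^2F_4=\sqrt{12}\,W-4F_4I,\qquad\mathbf A=\sqrt{12}\,W^+-4F_4I.
$$

Here $W$ is a matrix from the Gaussian orthogonal ensemble with off-diagonal variance one. The matrix $W^+$ extends it by one row and column of the same kind, with a smaller variance in the corner. The variables $F_4$, $F_3$, $\nabla F_4$ and $W^+$ are independent.

For an event $\mathcal E$ determined by $(F_4,W^+)$, define

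$$
\mathcal K(\mathcal E)=|\mathbb S^{p-1}|\,(8\pi)^{-D/2}\,\mathbb E\big[\det(|\nabla^2F_4|+I)\,\mathbf 1_{\mathcal E}\big],
$$

where $|\cdot|$ is the matrix absolute value.

*Step 1: bounding $\mathcal K$.* For fixed $\epsilon>0$, the function $W\mapsto\log\det(|W/\sqrt D-xI|+\epsilon I)$ is $\epsilon^{-1}$-Lipschitz in the Frobenius norm. Gaussian concentration and the semicircle law give, uniformly in $x$,

$$
\mathbb E^{1/2}\det\big(|W/\sqrt D-xI|+\epsilon I\big)^2\le\exp\Big(D\int\log(|\lambda-x|+\epsilon)\,\mu_{\mathrm{sc}}(d\lambda)+o(d)\Big).
$$

Also, $|\mathbb S^{p-1}|\,(12D/8\pi)^{D/2}=(3e)^{D/2}e^{o(d)}$. Condition on $F_4$, apply the Cauchy–Schwarz inequality, and let $\epsilon\downarrow0$ slowly. This yields

$$
\mathcal K(\mathcal E)\le e^{o(d)}\int e^{D\Theta(s)}\,\mathbb P\big(\mathcal E\mid F_4=s\sqrt D\big)^{1/2}\,ds.\tag{C.4}
$$

Let $\mathcal E_1=\{\nabla^2F_4\preceq I\}$. For $s\le\sqrt3-\epsilon$, its conditional probability is at most $e^{-c(\epsilon)d^2}$, by concentration of linear spectral statistics. Therefore $\mathcal K(\mathcal E_1)\le(3/e)^{d/2}e^{o(d)}$.

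Let $\mathcal E_2=\{F_4\ge u\sqrt p-2,\ \mathbf A\not\preceq-2\gamma\sqrt p\,I\}$. For all small $\gamma$, this event forces $\|W^+\|\ge(2+c(u))\sqrt p$, which has probability at most $e^{-c'(u)d}$. Taking $\gamma$ small gives $\mathcal K(\mathcal E_2)\le e^{d(\Theta(u)-2\gamma)}$.

By the Kac–Rice formula, the expected count in Part 3 is at most $\mathcal K(\mathcal E_2)$. Markov's inequality proves that part.

*Step 2: approximate critical points.* Let $v_0$ be a point counted in Part $j\in\{1,2\}$, and put $M=|\nabla^2F_4(v_0)|+I/2$. Consider the neighborhood

$$
\{\exp_{v_0}(h):\ \|Mh\|\le d\eta\}.
$$

Its radius is at most $2d\eta$, so the neighborhoods of different counted points are disjoint. Its volume is at least $\operatorname{vol}(B_{d\eta})/(2\det M)$, where $B_R$ is the ball of radius $R$ in $\mathbb R^D$.

By Taylor's theorem and Weyl's inequality, every point of this neighborhood satisfies $\mathcal E_j$ and

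$$
\|\nabla F_4\|\le(d+2)\eta,\qquad|F_3|\le d^2\eta,\qquad\det(|\nabla^2F_4|+I)\ge\det M.
$$

Hence the count is at most

$$
\frac2{\operatorname{vol}(B_{d\eta})}\int_{\mathbb S^{p-1}}\det(|\nabla^2F_4|+I)\,\mathbf 1\big\{\mathcal E_j,\ \|\nabla F_4\|\le(d+2)\eta,\ |F_3|\le d^2\eta\big\}\,dv.
$$

By independence, this integral expression has expectation at most $2(1+2/d)^Dd^2\eta\,\mathcal K(\mathcal E_j)$. Markov's inequality finishes the proof. ∎

### C.4 The upper bound

Consider a spurious local maximum $(\tau,b)$. By Lemma C.2, the gradient of $\sqrt n\,\bar K$ in $b$ is $O(\sqrt n|m|^3)\le\mathrm{poly}\cdot n^{-1/4}$. Its Hessian in the $v$ directions is $O(\sqrt n\,m^4)$, which is smaller still.

Move from $(\tau,b)$ to $(0,(0,v))$ and apply Lemma C.1. The first- and second-order optimality conditions become

$$
\|\nabla F_4(v)\|\le\eta,\qquad|F_3(v)|\le\eta,\qquad\nabla^2F_4(v)\preceq\eta I,\qquad\eta=\mathrm{poly}\cdot n^{-1/4}.
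$$

Lemma C.4(1) gives $\mathcal N\le(3/e)^{d/2}n^{-1/4}e^{o(d)}$. In the setting of Part 3 of the theorem, this is less than one. Together with Lemma C.2, that proves Part 3.

### C.5 The lower bound

Assume $n\le(9/e^2-\varepsilon)^d$. Fix $u>\sqrt3$ so close to $\sqrt3$ that $n^{-1/4}e^{d\Theta(u)}$ grows exponentially.

The coupling may make $F_4$ depend on $\xi$. To avoid this, draw $F_4'$ from the conditional law of $F_4$ given $G$, independently of everything else. Then $(G,F_4')$ is independent of $\xi$. On the equator, $\Delta$ depends only on $G$. So with high probability, both $F_4$ and $F_4'$ are within $n^{-1/3}$ of $\Delta(0,(0,\cdot))$ in $C^2$. Steps 1 and 2 use only $(G,F_4')$.

*Step 1: maxima on the equator.* Take the critical points of $F_4'$ with value above $u\sqrt p$ and Hessian $\preceq-\gamma\sqrt p\,I$. Since third derivatives are $O(\sqrt d)$, these points are separated by a constant. Let $\mathcal C$ contain one point from each antipodal pair.

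By Fact C.3 and Lemma C.4(3), $|\mathcal C|=e^{d\Theta(u)+o(d)}$. For some $\epsilon_d\to0$, at most an $e^{-\sqrt d}$ fraction of the pairs in $\mathcal C$ have $|\langle v,v'\rangle|>\epsilon_d$.

Put $\tau=(6n)^{-1/4}s$. For $0<s\le d$, Lemmas 2.3(2) and C.1(2) give

$$
6nL=-\frac{s^4}{12}+s^2\Delta(0,b)+s^2\sqrt{6n}\,\bar K(\tau,m)+R(s,b),\qquad\|R\|_{C^3}\le\mathrm{poly}\cdot n^{-1/4}.\tag{C.5}
$$

The third term vanishes on the equator. For $v\in\mathcal C$, the function $-s^4/12+s^2F_4'$ has a critical point at $(s_v,v)$, where $s_v^2=6F_4'(v)\asymp\sqrt d$. Its Hessian there is

$$
\operatorname{diag}\big(-4F_4'(v),\ s_v^2\nabla^2F_4'(v)\big)\preceq-c\sqrt d\,I.
$$

Hence the restriction of $L$ to the equator has a critical point $z_v$ within $\mathrm{poly}\cdot n^{-1/4}$ of $(s_v,v)$, in the coordinates $(s,b)$.

*Step 2: the exact normal slope.* Let $z_v$ have radius parameter $\tau$ and direction $(0,\hat v)$. Put $s_2=\widehat{\mathbb E}(\hat v^\top g)^2$ and $t_i=\hat v^\top g_i/\sqrt{s_2}$. Differentiating (2.2) gives $\partial_m\Delta(z_v)=\langle\xi,e_v\rangle$, where

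$$
(e_v)_i=-\sqrt{\frac6{ns_2}}\,\Big(\partial_t\varphi(\tau,t_i)-t_i\,\widehat{\mathbb E}\big[t\,\partial_t\varphi(\tau,t)\big]\Big).
$$

We have $\partial_t\varphi=t^3/3+O(\tau|t|^5)$. With high probability, the empirical moments of $\|g\|$ of bounded order are at most $\mathrm{poly}$. So $e_v$ is within $o(1)$ in norm of the vector with entries $-\sqrt{2/(3n)}\,\mathrm{He}_3(v^\top g_i)$. By (C.1), uniformly over $\mathcal C$,

$$
\langle e_v,e_{v'}\rangle=4\langle v,v'\rangle^3+o(1),\qquad\|e_v\|_3^3\le\mathrm{poly}/\sqrt n.
$$

*Step 3: selection.* The normalized vectors $e_v/\|e_v\|$ satisfy the hypotheses of Lemma A.1. Apply it conditionally on $(G,F_4')$, with $\varrho=n^{-1/4}/d$. At least $\varrho|\mathcal C|/2$ points satisfy $|\partial_m\Delta(z_v)|\le3\varrho$.

By Lemma C.1, each selected $v$ has

$$
\|\nabla F_4(v)\|\le\eta,\qquad|F_3(v)|\le\eta,\qquad F_4(v)\ge u\sqrt p-1,
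$$

with $\eta=\mathrm{poly}\cdot n^{-1/4}$. By Lemma C.4(2), all but an exponentially small fraction of them also have $\mathbf A(v)\preceq-\gamma\sqrt p\,I$.

*Step 4: leaving the equator.* Fix such a $v$, and consider the ball of radius $n^{-1/4}$ around $z_v$. On this ball, $\nabla_b\Delta(0,b)=O(\mathrm{poly}\cdot n^{-1/4})$. The first two terms of (C.5) therefore have Hessian

$$
\operatorname{diag}\big(-4F_4(v),\ s_v^2\mathbf A(v)\big)+o(1)\preceq\operatorname{diag}(-c\sqrt d,\ -cd\,I).
$$

The third term contributes $O(s^2\sqrt n\,m^2)=O(\sqrt d)$ to the $b$ block and $o(1)$ elsewhere. Thus $6nL$ has Hessian $\preceq-c\sqrt d\,I$ throughout the ball.

Its gradient at $z_v$ has only a normal component, of size $O(\sqrt d\,\varrho)$. So the ball contains a non-degenerate local maximum, which is spurious by Lemma C.2.

We have found $n^{-1/4}e^{d\Theta(u)+o(d)}$ separated maxima. Letting $u\downarrow\sqrt3$ proves Part 2.

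### C.6 The quartic loss

In our coordinates, the quartic loss is $\tau^2(3-12K(0,b))-2\tau+1$. The origin is a strict local maximum. Minimizing over $\tau$ gives $1-(3-12K(0,b))^{-1}$. Its local minima therefore correspond to the local maxima of $K(0,\cdot)$.

Sections C.2, C.4 and C.5 now apply with $\tau=0$ and the radial coordinate deleted. Equation (C.5) is replaced by the exact identity $\sqrt{6n}\,K(0,b)=\Delta(0,b)+\rho^4\sqrt{n/6}\,m^4$. ∎

## Appendix D: Proofs of Section 3

Let $M$ be the number of candidates, and put $\varsigma^2=1-2/\pi$.

### D.1 The geometry of two candidates

Let $\mathcal G$ be the event that $\|G^\top G/n-I\|\le\omega$, that $\max_i\|g_i\|^2\le Cp\log n$, and that

$$
\Big|\frac1n\langle\operatorname{sgn}(Gv),\operatorname{sgn}(Gv')\rangle-\frac2\pi\arcsin\langle v,v'\rangle\Big|\le\omega\qquad\text{for all }v,v'\in\mathbb S^{p-1}.
$$

Since $n\omega^2\gg p\log n$, Gaussian concentration and the Vapnik–Chervonenkis inequality give $\mathbb P(\mathcal G^c)\le n^{-2p}$. Each candidate is the sign pattern of a cell cut out by $n$ hyperplanes in $\mathbb R^p$. Hence $M\le2n^p$ and $\mathbb E[M\mathbf 1_{\mathcal G^c}]\le1$.

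For a candidate $y$, write $t=Py=G\beta$ and $r=y-t$. On $\mathcal G$,

$$
\big|\|\beta\|-\alpha\big|<3\omega,\qquad\|r\|^2=n(\varsigma^2+O(\omega)).
$$

For two candidates, let $q$ be the cosine of the angle between $\beta$ and $\beta'$, and put $\vartheta=1-q^2$.

**Lemma D.1.** There is $c_1\in(0,\frac13]$ such that, on $\mathcal G$, all candidates $y'\ne\pm y$ satisfy $|\Gamma|\le|q|^3+O(\omega)$ and

$$
1-\Gamma^2>(1-n^{-1/4})\lambda(q),\qquad\lambda(q):=\max\{1-q^6,\ \vartheta^{1-c_1}\}.
$$

*Proof.* Since $\langle r,r'\rangle=\langle y,y'\rangle-\langle t,t'\rangle$,

$$
\Gamma=\Gamma_0(q)+O(\omega),\qquad\Gamma_0(q)=\frac{\arcsin q-q}{\pi/2-1}.
$$

The power series of $\arcsin$ gives $|\Gamma_0(q)|\le|q|^3$. The ratio $\log(1-\Gamma_0^2)/\log(1-q^2)$ is continuous and less than one. Its limits are $0$ at $q=0$ and $\frac12$ at $q=\pm1$. So $1-\Gamma_0^2\ge\lambda$ for a suitable $c_1$. This settles the case $\vartheta\ge n^{-1/10}$.

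Suppose that $\vartheta<n^{-1/10}$. By symmetry assume $q>0$, so that $\Gamma>0$. Put $D=\|t-t'\|^2$. Then $cn\vartheta\le D\le Cn^{9/10}$, and

$$
D=\langle t-t',y-y'\rangle\le\tfrac12\|t-t'\|_\infty\|y-y'\|^2\le C\sqrt{Dp\log n/n}\;\|y-y'\|^2.
$$

Hence $\|y-y'\|^2\ge c\sqrt{nD/(p\log n)}\gg D$.

We also have $\|r-r'\|^2=\|y-y'\|^2-D$. Since $\|r\|^2=n-\|t\|^2$, we have $(\|r\|-\|r'\|)^2\le CD$. Thus

$$
2\|r\|\|r'\|(1-\Gamma)\ge\|y-y'\|^2-CD.
$$

It follows that $1-\Gamma\ge c\sqrt{\vartheta/(p\log n)}\ge3\vartheta^{2/3}\ge\lambda(q)$. ∎

### D.2 The first moment

Fix $y$, and put $u=Py/\|Py\|$ and $s=\langle u,y\rangle/\sqrt n$. Then $s^2\sim\mathrm{Beta}(\frac p2,\frac{n-p}2)$, and the law of $u$ is invariant under rotations that fix $y$. Relative to the uniform law on $\mathbb S^{n-1}$, the density of $u$ is

$$
2\,\frac{\mathrm B(\frac12,\frac{n-1}2)}{\mathrm B(\frac p2,\frac{n-p}2)}\Big(\frac{s^2}{1-s^2}\Big)^{(p-1)/2}\mathbf 1_{\{s>0\}}.
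$$

For $|s-\alpha|<\omega$, this equals $(1+o(1))e^{n\delta}\mathcal Z$.

A candidate satisfies $y=\operatorname{sgn}(u)$ and $Py=\|u\|_1u$. Summing over $y$ therefore gives

$$
\mathbb EM=(1+o(1))\,e^{n\delta}\mathcal Z\cdot\mathbb P\Big(\|u\|_1\min_i|u_i|>\delta,\ \big|\|u\|_1/\sqrt n-\alpha\big|<\omega\Big),
$$

where $u$ is now uniform.

Write $u=h/\|h\|$ with $h\sim N(0,I_n)$. The event $\min_i|h_i|>(1+\omega)\delta/\alpha$ has probability $(1+o(1))e^{-n\delta}$. Given this event, the coordinates remain independent. Chebyshev's inequality gives $\|h\|_1/n=\alpha+o(\omega)$ and $\|h\|^2/n=1+o(\omega)$ with high probability. Both required conditions then hold. Consequently,

$$
\mathbb E[M\mathbf 1_{\mathcal G}]\ge(1-o(1))\mathcal Z.\tag{D.1}
$$

### D.3 A local limit estimate

Fix non-parallel $\beta,\beta'$ whose norms are within $3\omega$ of $\alpha$. Let $v,v'$ be their directions and put $q=\langle v,v'\rangle$. Let $x$ be a standard Gaussian vector in their span, conditioned on $|\beta^\top x|>\delta$ and $|\beta'^\top x|>\delta$. Define

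$$
Y=\big((\operatorname{sgn}(\beta^\top x)-\beta^\top x)\,x,\ (\operatorname{sgn}(\beta'^\top x)-\beta'^\top x)\,x\big)\in\mathbb R^4.
$$

Let $\Sigma_q$ be the covariance of $Y$ when both norms equal $\alpha$ and the conditioning is dropped.

**Lemma D.2.** We have $\Sigma_q\succeq c\vartheta I$. For i.i.d. copies $Y_i$, the density of $n^{-1/2}\sum_iY_i$ within distance $\omega$ of the origin is at most

$$
\phi\Big(\sqrt n\,\big((\alpha-\|\beta\|)v,\ (\alpha-\|\beta'\|)v'\big);\ 0,\ \Sigma_q\Big)+C\vartheta^{-4}\omega.
$$

*Proof.* Write $x=Re$ in polar coordinates, and let $\theta=(\theta_1,\theta_2)\in\mathbb R^4$. Given $e$, we have $\langle\theta,Y\rangle=A_1R+A_2R^2$.

The linear map from $(\theta_1^\top e,\theta_2^\top e)$ to $(A_1,A_2)$ has bounded entries. Its determinant has absolute value $|(\beta\pm\beta')^\top e|$ for one choice of sign. Hence

$$
|A_1|+|A_2|\ge c\,\max_j|\theta_j^\top e|\cdot\min_\pm|(\beta\pm\beta')^\top e|.
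$$

The conditioning restricts $R$ to a half-line. Van der Corput's lemma, applied on unit intervals, bounds the integral of $e^{\mathrm i(A_1R+A_2R^2)}Re^{-R^2/2}$ over any half-line by $C(|A_1|+|A_2|)^{-1/4}$. Integrate over $e$, and use $\|\beta\pm\beta'\|\ge c\sqrt\vartheta$. The characteristic function $f$ of $Y-\mathbb EY$ then satisfies

$$
|f(\theta)|\le C\big(\sqrt\vartheta\,\|\theta\|\big)^{-1/4}.
$$

In particular, $|f|\le\frac12$ outside the ball of radius $R_0=C/\sqrt\vartheta$. Iterating the inequality $1-|f(2\theta)|^2\le4(1-|f(\theta)|^2)$ gives $|f(\theta)|\le e^{-c\vartheta\|\theta\|^2}$ inside that ball. Therefore $\operatorname{Cov}(Y)\succeq c\vartheta I$. The same argument applies to $\Sigma_q$.

The third moments of $Y$ are bounded. By Fourier inversion, the density of the normalized sum differs from the Gaussian density with the same mean and covariance by at most

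$$
Cn^{-1/2}\int_{\mathbb R^4}\|\theta\|^3e^{-c\vartheta\|\theta\|^2}d\theta+Cn^2R_0^4e^{-cn}\le C\vartheta^{-4}n^{-1/2}.
$$

The conditioning removes an event of probability $O(\delta)$. By Hölder's inequality,

$$
\mathbb EY=\big((\alpha-\|\beta\|)v,\ (\alpha-\|\beta'\|)v'\big)+O(n^{-9/10}),\qquad\operatorname{Cov}(Y)=\Sigma_q+O(\omega).
$$

These corrections, and a shift of the argument by $\omega$, change the Gaussian density by $O(\vartheta^{-4}\omega)$. ∎

We will integrate this bound over $\|\beta\|$ and $\|\beta'\|$. The Gaussian term gives at most $1/n$ times the density at zero of the two remaining coordinates, those orthogonal to $v$ and to $v'$. That density is at most $C/\vartheta$, and it is continuous in $q$.

At $q=0$, the two coordinates are $(\operatorname{sgn}Z-\alpha Z)Z'$ and $(\operatorname{sgn}Z'-\alpha Z')Z$, for independent standard normals $Z,Z'$. They are uncorrelated, with variance $\varsigma^2$. The error term contributes $O(\vartheta^{-4}\omega^3)$, and $n\omega^3\to0$. So the integral is at most

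$$
\frac{C\vartheta^{-4}}n\quad\text{for all }q,\qquad\text{and}\qquad\frac{1+o(1)}{2\pi\varsigma^2n}\quad\text{for }|q|\le p^{-1/3}.\tag{D.2}
$$

### D.4 Proof of Proposition 3.2

Define $r(\beta)=\operatorname{sgn}(G\beta)-G\beta$ and $\zeta(\beta)=G^\top r(\beta)$. Each candidate gives a zero of $\zeta$. Near that zero, $\zeta$ is affine with Jacobian $-G^\top G$. On $\mathcal G$, we have $\det(G^\top G)\le(1+o(1))n^p$.

Let $\mathcal E_{\beta,\beta'}$ be the event that all entries of $G\beta$ and $G\beta'$ exceed $\delta$ in absolute value, and that

$$
\det\operatorname{Gram}\big(r(\beta),r(\beta')\big)>(1-2n^{-1/4})\,n^2\varsigma^4\lambda(q).
$$

By Lemma D.1, on $\mathcal G$ these open conditions hold near every pair of candidates with $y'\ne\pm y$.

Let $\Psi\ge0$ be lower semicontinuous. A change of variables near each pair of zeros, followed by Fatou's lemma, gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{y'\ne\pm y}\Psi(q)\Big]\le(1+o(1))\,n^{2p}\liminf_{\eta\downarrow0}\iint\Psi(q)\,\frac{\mathbb P\big(\zeta(\beta),\zeta(\beta')\in B_\eta,\ \mathcal E_{\beta,\beta'}\big)}{\operatorname{vol}(B_\eta)^2}\,d\beta\,d\beta'.\tag{D.3}
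$$

Here $B_\eta\subset\mathbb R^p$, the sum is over ordered pairs of candidates, and both norms range over $(\alpha-3\omega,\alpha+3\omega)$. We bound the ratio in (D.3) by a product of three factors.

*The margins.* For a single row, each slab $\{|\beta^\top g|\le\delta\}$ has probability $\delta(1+O(\omega))$. The intersection of the two slabs has probability at most $C\delta^2/\sqrt\vartheta$. If $\vartheta\ge1/n$, the margin conditions therefore have probability $(1+o(1))e^{-2n\delta}$. If $\vartheta<1/n$, we use the trivial bound $1\le e^{-2n\delta}\vartheta^{-o(p)}$, which holds because $n\delta=o(p\log n)$.

*The components orthogonal to $\operatorname{span}(\beta,\beta')$.* Condition on the projections of the rows of $G$ onto this span. They determine $\mathcal E_{\beta,\beta'}$. The orthogonal components of $(\zeta(\beta),\zeta(\beta'))$ are then $p-2$ independent Gaussian pairs, whose covariance is the Gram matrix above. On $\mathcal E_{\beta,\beta'}$, their density is at most

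$$
(1+o(1))\,(2\pi n\varsigma^2)^{-(p-2)}\lambda(q)^{-(p-2)/2}.
$$

*The components in the span.* Given the margin conditions, these equal $\sum_iY_i$. Their density near zero is at most $n^{-2}$ times the bound in Lemma D.2.

Pass to polar coordinates in (D.3). Use (D.2) and the identity $\alpha^2/(2\pi\varsigma^2)=1/(\pi(\pi-2))$. We obtain

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{y'\ne\pm y}\Psi(q)\Big]\le\mathcal Z^2\,\mathbb E_q\big[\Psi(q)\,\kappa(q)\,\lambda(q)^{-(p-2)/2}\big].\tag{D.4}
$$

On the right, $q$ is the inner product of two independent uniform points of $\mathbb S^{p-1}$. The factor $\kappa(q)$ is at most $1+o(1)$ for $|q|\le p^{-1/3}$, and at most $C\vartheta^{-o(p)}$ everywhere.

For $|q|\le p^{-1/3}$, we have $\lambda^{-p/2}\le(1-p^{-2})^{-p/2}=1+o(1)$. The density of $q$ is at most $C\sqrt p\,\vartheta^{(p-3)/2}$. So even with the weight $\Psi=\lambda^{-1/2}$, the range $|q|>p^{-1/3}$ contributes at most

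$$
C\sqrt p\,\mathcal Z^2\int_{p^{-1/3}<|q|<1}\vartheta^{c_1p/2-o(p)}\,dq\le e^{-cp^{1/3}}\mathcal Z^2.\tag{D.5}
$$

Taking $\Psi=1$ gives

$$
\mathbb E[M^2\mathbf 1_{\mathcal G}]\le(1+o(1))\mathcal Z^2+2\,\mathbb E[M\mathbf 1_{\mathcal G}].
$$

Together with (D.1) and $\mathcal Z\to\infty$, this shows that $\mathbb E[(M-\mathcal Z)^2\mathbf 1_{\mathcal G}]=o(\mathcal Z^2)$.

By Lemma D.1, $|\Gamma|>2/p$ implies $|q|>p^{-1/3}$. The second assertion follows from (D.5) and Markov's inequality. ∎

### D.5 Proof of Theorem 3.1

The rows of $X$ are isotropic and sub-Gaussian with an absolute constant. So with high probability,

$$
X^\top X\succeq\frac n4I,\qquad\max_iH_{ii}\le h:=C\,\frac{d+\log n}n.
$$

Choose $C_1$ so that $\delta=2kh$.

Keep one candidate from each pair $\pm y$, and put $e_y=r/\|r\|$. On $\mathcal G$,

$$
\|e_y\|_3^3\le\|e_y\|_\infty\le C\sqrt{p\log n/n}\le n^{-1/3}.
$$

Proposition 3.2 supplies the other hypothesis of Lemma A.1. Apply that lemma conditionally on $G$, with $\varrho=1/n$. At least $\mathcal Z/(5n)$ candidates satisfy $|\langle\xi,e_y\rangle|\le1/n$.

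Let $\xi_\perp=(I-P)\xi$, so that $\|\xi_\perp\|\ge\sqrt n/2$. For each selected $y$,

$$
\|Hy-Py\|=\frac{|\langle\xi,r\rangle|}{\|\xi_\perp\|}\le\frac2n\le kh.
$$

Hence $y_i(Hy)_i>kh$ for all $i$. In particular, $y=\operatorname{sgn}(Hy)$.

Let $1\le|S|\le k$, and let $y_S$ be $y$ with its entries outside $S$ set to zero. Since $|H_{ij}|\le h$, flipping the labels in $S$ changes the objective by

$$
-4\sum_{i\in S}y_i(Hy)_i+4y_S^\top Hy_S<-4|S|kh+4|S|^2h\le0.
$$

So $y$ is $k$-stable.

The candidates are independent of $y^\star$, and there are at most $2n^p$ of them. Hoeffding's inequality and a union bound give $\mathcal R(y,y^\star)=\frac12-O(\sqrt{d\log n/n})$ for all of them, with high probability. Finally, Stirling's formula gives

$$
\log\frac{\mathcal Z}{5n}=\frac d2\log\frac nd-O(d+\log n)=\Big(\frac12-o(1)\Big)\,d\log\frac nd.
$$

This completes the proof. ∎
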